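# A Short Analysis of Classification-based Policy Iteration with a Critic

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the finite-sample bound of Gabillon, Lazaric, Ghavamzadeh and Scherrer (2011) for direct policy iteration with a critic (DPI-Critic). The idea is to freeze the critic and to regard a rollout state, together with all its trajectories, as one observation. A single symmetrization then controls all the rollout noise, and a second-moment computation controls the bias. Three of the five original error terms disappear. We recover the original inequality for two actions, where the VC-dimension of a policy space has its usual meaning, and in fact for up to eight. For any finite action set we prove the bound with an explicit coefficient on the critic's error. We show that this coefficient is optimal and that the original inequality fails for large action sets. The variant based on Bellman residual minimization and the propagation of errors are also treated.

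## 1. Introduction

Classification-based policy iteration improves a policy by simulating it from a sample of states and training a classifier on the estimated action-values (Lagoudakis & Parr, 2003; Fern et al., 2004; Lazaric et al., 2010a). The simulations, or *rollouts*, must stop after some number $H$ of steps. In DPI-Critic (Gabillon et al., 2011), a learned value function, the *critic*, supplies the missing part of the return. The main guarantee for this algorithm, Theorem 1 of that paper, bounds the excess error of the policy produced by one iteration by a sum of five terms.

The original proof treats each source of randomness separately. It imports a VC bound for the rollout states, and applies Hoeffding's inequality once to the rewards and once to the final states. It then imports a covering-number comparison between empirical and true norms on the critic's function space, and takes union bounds over rollouts and actions. It also has a gap. Its Lemma 1 concerns one action shared by all rollout states, but is applied to the actions of the learned policy, which depend on both the state and the data.

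The closest later analysis is that of Scherrer et al. (2012) for classification-based modified policy iteration. It measures the classifier against a target that includes the critic, an idea that we also use, and its Lemma 4 has two VC terms, one for the states and one for the rollouts. Lazaric et al. (2016) study the algorithm without a critic. Farahmand et al. (2014) obtain different bounds through local Rademacher complexity. We know of no earlier simplification of the DPI-Critic proof itself.

In this paper, we show that the sources of noise need not be separated. Given the critic, the rollout states and their estimated action-values form a bounded i.i.d. sample, and one concentration argument suffices. We prove that argument in full from Sauer's lemma. The techniques are classical. Kearns et al. (1999) treat a bundle of trajectories as one observation in a VC argument, symmetrization goes back to Vapnik & Chervonenkis (1971), and our exponential-moment computation is the one behind the finite-class lemma of Massart (2000). Our contribution is the reduction of the DPI-Critic bound to this one step, together with the exact dependence of its bias on the number of actions.

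## 2. Preliminaries

We work with a discounted Markov decision process $\langle\mathcal X,\mathcal A,r,p,\gamma\rangle$, where $2\le|\mathcal A|<\infty$, $|r|\le R_{\max}$ and $\gamma\in(0,1)$. The value function $V^\pi$ and action-value function $Q^\pi$ of any policy $\pi:\mathcal X\to\mathcal A$ are bounded by $q=R_{\max}/(1-\gamma)$. We write $P^a$ and $P^\pi$ for the transition kernels of an action and of a policy, and $\|\cdot\|_{p,\rho}$ for the $\ell_p(\rho)$-norm. Suprema over policies are assumed measurable, and $\delta\in(0,1)$ throughout.

For a policy space $\Pi$, let $h=VC(\Pi)$ be the VC-dimension of the family of graphs $\{(x,a):\pi(x)=a\}$, $\pi\in\Pi$. With two actions this is the ordinary VC-dimension. With more actions, where Gabillon et al. (2011) give no definition, it is the graph dimension (Natarajan, 1989). As usual for bounds involving $h\log(eN/h)$, the sample size $N$ satisfies $N\ge h\ge1$.

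Sauer's lemma (Sauer, 1972) states that, for $m\ge h$, a family of VC-dimension $h$ has at most $(em/h)^h$ traces on any set of at most $m$ points. The actions of a policy at $2N$ given states are determined by the trace of its graph on at most $2N|\mathcal A|$ pairs. Hence $\Pi$ assigns actions to these states in at most

$$G=\big(2e|\mathcal A|N/h\big)^h \tag{1}$$

different ways.

## 3. The DPI-Critic Algorithm

Iteration $k$ starts from a policy $\pi_k\in\Pi$. The critic computes an estimate $\widehat V^{\pi_k}$ of $V^{\pi_k}$ from a training set $S_k$ of size $n$. Independently of $S_k$, the algorithm draws $x_1,\dots,x_N$ i.i.d. from a distribution $\rho$. For each $x_i$ and each action $a$, it runs $M$ independent trajectories $(x^t_{i,a,j})_{t=0}^H$, $1\le j\le M$, that start at $x_i$, take action $a$, and then follow $\pi_k$. It sets

$$\widehat Q^{\pi_k}(x_i,a)=\frac1M\sum_{j=1}^M\Big[r(x_i,a)+\sum_{t=1}^{H-1}\gamma^t r\big(x^t_{i,a,j},\pi_k(x^t_{i,a,j})\big)+\gamma^H\widehat V^{\pi_k}(x^H_{i,a,j})\Big]. \tag{2}$$

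The quality of a candidate policy $\pi$ is measured by the *expected error*

$$\mathcal L_{\pi_k}(\rho;\pi)=\int\Big[\max_{a}Q^{\pi_k}(x,a)-Q^{\pi_k}\big(x,\pi(x)\big)\Big]\rho(dx).$$

The classifier minimizes the empirical version of this error. Since the maximum over actions does not involve $\pi$, this means that

$$\pi_{k+1}\in\arg\max_{\pi\in\Pi}\ \frac1N\sum_{i=1}^N\widehat Q^{\pi_k}\big(x_i,\pi(x_i)\big). \tag{3}$$

## 4. Theoretical analysis

This section bounds the error of one iteration when the critic takes values in $[-q,q]$, as the truncated least-squares temporal-difference (LSTD) critic does. Section 7.1 covers the untruncated critic based on Bellman residual minimization (BRM), and Section 7.2 covers several iterations. The assumptions are those of Gabillon et al. (2011).

**Assumption 1.** *The critic is pathwise-LSTD, truncated to $[-q,q]$, on a space $\mathcal F$ spanned by $d$ features bounded by $L$. Its training set is one stationary trajectory of $\pi_k$, which is $\beta$-mixing with parameters $\hat\beta,b,\kappa$.*

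**Assumption 2.** *There is $C<\infty$ such that, for all $\pi\in\Pi$ and $a\in\mathcal A$, the measure $\mu_a=\rho P^a(P^\pi)^{H-1}$ satisfies $\mu_a\le C\sigma$, where $\sigma$ is the stationary distribution of $\pi$.*

From now on we write $V,\widehat V,Q,\widehat Q$ and $\mathcal L(\pi)$ for the quantities attached to $\pi_k$. The original theorem is expressed through a number $\epsilon_{LSTD}$, defined by the following external result. We use this result only in Corollary 1, to put our bound in the original form.

**Proposition 1** (Thm. 5 in Lazaric et al. 2010b, as quoted by Gabillon et al. 2011). *Under Assumption 1, with probability at least $1-\delta$, the error $\|V-\widehat V\|_{2,\sigma}$ is at most*

$$\begin{aligned}\epsilon_{LSTD}(\delta)={}&\frac{2}{\sqrt{1-\gamma^2}}\Big(2\sqrt2\inf_{f\in\mathcal F}\|V-f\|_{2,\sigma}+12(q+L\|\alpha^*\|)\psi(\Lambda_2)\Big)\\&+\frac{2\gamma qL}{1-\gamma}\sqrt{\frac{8d}{\omega}}\Big(\sqrt{\frac{8\log(32|\mathcal A|d/\delta)}{n}}+\frac1n\Big)+24q\,\psi(\Lambda_1).\end{aligned}$$

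*Here $\alpha^*$ is the coefficient vector of the best approximation of $V$ in $\mathcal F$, $\omega$ is the least positive eigenvalue of the features' Gram matrix under $\sigma$, and*

$$\psi(u)=\sqrt{\tfrac{2u}{n}\max\{u/b,1\}^{1/\kappa}},\qquad \Lambda_2=\log\tfrac{4e}{\delta}+\log\max\{6,n\hat\beta\},$$

$$\Lambda_1=2(d+1)\log n+\log\tfrac{4e}{\delta}+\log\max\{18(6e)^{2(d+1)},\hat\beta\}.$$

Our first lemma is the only concentration argument in this section.

**Lemma 1.** *Let $Z_i=(x_i,U_i)$, $1\le i\le N$, be i.i.d., with $x_i\in\mathcal X$ and $U_i\in[-q,q]^{\mathcal A}$. Put $J_N(\pi)=\frac1N\sum_iU_i(\pi(x_i))$ and $J(\pi)=\mathbf E J_N(\pi)$. With probability at least $1-\delta/2$,*

$$\sup_{\pi\in\Pi}|J_N(\pi)-J(\pi)|\le\epsilon_\Pi:=2q\sqrt{\frac2N\Big(h\log\frac{2e|\mathcal A|N}{h}+\log\frac4\delta\Big)}.$$

*Proof.* Take an independent copy $(Z_i')$ of the sample and independent uniform signs $s_i$. Let $\Delta_i(\pi)=U_i(\pi(x_i))-U_i'(\pi(x_i'))$ and $\Phi=\sup_\pi\big(J_N(\pi)-J(\pi)\big)$. For $\lambda>0$,

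$$\mathbf E\,e^{\lambda N\Phi}\overset{(a)}{\le}\mathbf E\sup_\pi e^{\lambda\sum_i\Delta_i(\pi)}\overset{(b)}{=}\mathbf E\sup_\pi e^{\lambda\sum_is_i\Delta_i(\pi)}\overset{(c)}{\le}G\,e^{2N\lambda^2q^2}.$$

**(a)** This is Jensen's inequality, since $N(J_N(\pi)-J(\pi))$ is the mean of $\sum_i\Delta_i(\pi)$ over the copy.

**(b)** Exchanging $Z_i$ and $Z_i'$ preserves the joint law and changes the sign of $\Delta_i(\pi)$ for all $\pi$ at once.

**(c)** Given both samples, the vector $(\Delta_i(\pi))_i$ takes at most $G$ values, by Eq. 1. Bound the supremum by the sum over these values. Each summand has mean $\prod_i\cosh(\lambda\Delta_i(\pi))\le e^{2N\lambda^2q^2}$ over the signs, because $\cosh u\le e^{u^2/2}$ and $|\Delta_i(\pi)|\le2q$.

Markov's inequality with $\lambda=\epsilon_\Pi/(4q^2)$ gives $\mathbf P(\Phi>\epsilon_\Pi)\le Ge^{-N\epsilon_\Pi^2/(8q^2)}=\delta/4$. Replacing $U_i$ by $-U_i$ gives the other tail. □

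We next bound the critic's contribution to the estimates. Define

$$D_i(a)=\frac{\gamma^H}{M}\sum_{j=1}^M(\widehat V-V)(x^H_{i,a,j}),\qquad W_i=\max_aD_i(a)-\min_aD_i(a).$$

All expectations below are conditional on $\pi_k$ and $\widehat V$. Subtracting $D_i(a)$ from Eq. 2 replaces $\widehat V$ by $V$, so the Bellman equation gives

$$\mathbf E\big[\widehat Q(x_i,a)-D_i(a)\,\big|\,x_i\big]=Q(x_i,a). \tag{4}$$

**Lemma 2.** *Under Assumption 2, $\ \mathbf EW_1\le\gamma^H\sqrt{2|\mathcal A|C}\,\|V-\widehat V\|_{2,\sigma}$.*

*Proof.* We have

$$(\mathbf EW_1)^2\le\mathbf EW_1^2\overset{(a)}{\le}2\sum_a\mathbf ED_1(a)^2\overset{(b)}{\le}2\gamma^{2H}\sum_a\|V-\widehat V\|_{2,\mu_a}^2.$$

**(a)** Apply $(u-v)^2\le2u^2+2v^2$ to two distinct actions attaining the maximum and the minimum.

**(b)** The square of an average is at most the average of the squares, and $x^H_{1,a,j}$ has law $\mu_a$.

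The claim follows from $\mu_a\le C\sigma$. □

The two lemmas give the bound for one iteration.

**Theorem 1.** *Let Assumption 2 hold, and let $\widehat V$ be any critic with values in $[-q,q]$, trained independently of the rollouts. With probability at least $1-\delta/2$,*

$$\mathcal L(\pi_{k+1})\le\inf_{\pi\in\Pi}\mathcal L(\pi)+2\epsilon_\Pi+\gamma^H\sqrt{2|\mathcal A|C}\,\|V-\widehat V\|_{2,\sigma}. \tag{5}$$

*Proof.* Condition on $\pi_k$ and $\widehat V$, and put $U_i=\widehat Q(x_i,\cdot)$. The pairs $(x_i,U_i)$ are i.i.d., and $|U_i(a)|\le(1-\gamma^H)q+\gamma^Hq=q$, so Lemma 1 applies. For each fixed policy $\pi$, let $\overline D(\pi)=\mathbf ED_1(\pi(x_1))$. Like $J$, this is a non-random function on $\Pi$. On the event of Lemma 1, every $\pi\in\Pi$ satisfies

$$\begin{aligned}\mathcal L(\pi_{k+1})-\mathcal L(\pi)&\overset{(a)}{=}J(\pi)-J(\pi_{k+1})+\overline D(\pi_{k+1})-\overline D(\pi)\\&\overset{(b)}{\le}J_N(\pi)-J_N(\pi_{k+1})+2\epsilon_\Pi+\mathbf EW_1\\&\overset{(c)}{\le}2\epsilon_\Pi+\gamma^H\sqrt{2|\mathcal A|C}\,\|V-\widehat V\|_{2,\sigma}.\end{aligned}$$

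**(a)** By Eq. 4, $J(\pi')-\overline D(\pi')=\int Q(x,\pi'(x))\rho(dx)$ for every $\pi'\in\Pi$.

**(b)** We use Lemma 1 and the fact that any two values of $\overline D$ differ by at most $\mathbf EW_1$.

**(c)** The policy $\pi_{k+1}$ maximizes $J_N$ by Eq. 3, and Lemma 2 bounds $\mathbf EW_1$. □

It remains to compare constants. The original statement uses the five terms

$$\epsilon_0=16q\sqrt{\frac2N\Big(h\log\frac{eN}h+\log\frac{32}\delta\Big)},$$

$$\epsilon_1=(1-\gamma^H)q\sqrt{\frac{2\log(4|\mathcal A|/\delta)}{MN}},\qquad\epsilon_2=\gamma^Hq\sqrt{\frac{2\log(4|\mathcal A|/\delta)}{MN}},$$

$$\epsilon_3=24\gamma^Hq\sqrt{2\Lambda/N},\qquad\epsilon_4=2\gamma^H\sqrt C\,\epsilon_{LSTD},$$

where $\Lambda=\log\big(36e|\mathcal A|M(12Ne)^{2(d+1)}/\delta\big)$. The original proof allows the bound $\epsilon_{LSTD}$ a failure probability of at most $\delta/4$ (step (h) of its Lemma 1). We take the smaller value $\epsilon_{LSTD}=\epsilon_{LSTD}(\delta/2)$.

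**Corollary 1** (Thm. 1 in Gabillon et al. 2011). *Let Assumptions 1 and 2 hold, and let $|\mathcal A|=2$ or, more generally, $|\mathcal A|\le8$. With probability at least $1-\delta$,*

$$\mathcal L_{\pi_k}(\rho;\pi_{k+1})\le\inf_{\pi\in\Pi}\mathcal L_{\pi_k}(\rho;\pi)+2(\epsilon_0+\epsilon_1+\epsilon_2+\epsilon_3+\epsilon_4). \tag{6}$$

*Moreover, the last term may be replaced by $\epsilon_0/2+2\epsilon_4$.*

*Proof.* Theorem 1 and Proposition 1 hold together with probability at least $1-\delta$. Since $2|\mathcal A|<e^3$ and $N\ge h$, we have $\log(2e|\mathcal A|N/h)\le4\log(eN/h)$, and so $2\epsilon_\Pi\le\epsilon_0/2$. Since $\sqrt{2|\mathcal A|}\le4$, the last term of Eq. 5 is at most $2\epsilon_4$. □

**Remark 1.** The terms $\epsilon_1$ and $\epsilon_2$ disappear because Lemma 1 uses only the range of $U_i$, and noisy action-values have the same range as exact ones. The term $\epsilon_3$ disappears because the critic's error enters only through an expectation, so no empirical norm has to be controlled. As a result, the dimension $d$ matters only through the critic's own error, and Theorem 1 applies to nonlinear critics as well.

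**Remark 2.** The factor $\sqrt{|\mathcal A|}$ arises because Assumption 2 constrains only a constant first action. Suppose instead that $\rho P^{\pi'}(P^\pi)^{H-1}\le C\sigma$ for all $\pi,\pi'\in\Pi$. Then $|\overline D(\pi')|\le\gamma^H\sqrt C\|V-\widehat V\|_{2,\sigma}$ by the Cauchy-Schwarz inequality. The same proof gives Eq. 5 with $2$ in place of $\sqrt{2|\mathcal A|}$, for any number of actions.

## 5. Tightness Results

This section shows that the coefficient of the critic's error in Theorem 1 cannot be lowered, and that Eq. 6 needs some restriction on $|\mathcal A|$.

### 5.1. Setting

Let $\mathcal A=\mathbb Z/m\mathbb Z$ with $m\ge2$, and let $H=1$. The states are $u_i$, $i\in\mathcal A$, together with $y_+,y_-,y_0$. Let $\rho$ be uniform on the $u_i$, and let $\sigma$ give masses $1/m,\,1/m,\,1-2/m$ to $y_+,y_-,y_0$.

At $y_+,y_-,y_0$ the rewards are $1,-1,0$ and the next state has law $\sigma$, whatever the action. At $u_i$ the dynamics are as follows:

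- Action $i$ leads to $y_+$ with reward $0$.
- Action $i+1$ leads to $y_-$ with a small reward $\xi\in(0,\gamma)$.
- Every other action leads to $y_0$ with reward $0$.

Let $\Pi=\{\pi_+,\pi_-\}$, where $\pi_+(u_i)=i$, $\pi_-(u_i)=i+1$, and the two policies agree elsewhere. Let $\mathcal F$ consist of the constant functions.

Here $h=1$. Both policies have stationary distribution $\sigma$, their stationary trajectories are i.i.d., and $\rho P^a=\sigma$ for every $a$. Thus the mixing condition of Assumption 1 holds, and Assumption 2 holds with $C=1$.

### 5.2. Consequences

The reward has mean zero under $\sigma$, so $V(y_\pm)=\pm1$ and $V(y_0)=0$. It follows that $Q(u_i,i)=\gamma$ and $Q(u_i,i+1)=\xi-\gamma$. Any constant critic, however, gives $\widehat Q(u_i,i+1)-\widehat Q(u_i,i)=\xi>0$. The classifier therefore always returns $\pi_-$, and

$$\mathcal L(\pi_{k+1})-\inf_{\pi\in\Pi}\mathcal L(\pi)=2\gamma-\xi .$$

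For $\widehat V=0$, the last term of Eq. 5 equals $\gamma\sqrt{2m}\sqrt{2/m}=2\gamma$. Letting $N\to\infty$ and $\xi\to0$ shows that the coefficient $\sqrt{2|\mathcal A|}$ is optimal for every $|\mathcal A|$. In particular, eight actions is the exact limit for deriving Eq. 6 from an arbitrary bound on $\|V-\widehat V\|_{2,\sigma}$.

For the LSTD critic, $\inf_{f\in\mathcal F}\|V-f\|_{2,\sigma}=\sqrt{2/m}$. As $n,N\to\infty$, we obtain

$$2(\epsilon_0+\dots+\epsilon_4)\longrightarrow\frac{32\gamma}{\sqrt{(1-\gamma^2)m}}.$$

For any $m\ge257$, this limit is below $2\gamma-\xi$ once $\gamma$ and then $\xi$ are chosen small enough. Eq. 6 then fails with probability one for large $n$ and $N$. For $9\le|\mathcal A|\le256$, Theorem 1 applies, but we do not decide whether the slack in the constants of Proposition 1 is enough to preserve Eq. 6.

## 6. Conclusions

The one-iteration guarantee for DPI-Critic rests on two facts. **1)** Given the critic, the classifier maximizes an average of bounded i.i.d. scores. **2)** The mean scores differ from the true action-values by an amount controlled by the second moment of the critic's error. Arguing directly from these facts removes three error terms and all covering numbers. It also accounts for the dependence of the learned policy on the data, and identifies the exact cost of the number of actions in the bias.

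## 7. Appendix

### 7.1. DPI-Critic with Bellman Residual Minimization

Gabillon et al. (2011) also state Eq. 6 for a BRM critic, trained on samples from a distribution $\tau$ and not truncated. They import two facts from Maillard et al. (2010, Thm. 7 and Cor. 5): an error bound $\epsilon_{BRM}$ and, for large enough $n$, a bound $B\ge q$ on the size of the critic. In this version,

$$\epsilon_3=12\gamma^HB\sqrt{2\Lambda/N},\qquad\epsilon_4=2\gamma^H\sqrt C\,\epsilon_{BRM}.$$

We start from the same two facts. The formulas for $\epsilon_{BRM}$ and $B$ play no role.

**Theorem 2.** *Let Assumption 2 hold with $\tau$ in place of $\sigma$. Suppose that, with probability at least $1-\delta/4$, the critic satisfies $\|V-\widehat V\|_{2,\tau}\le\epsilon_{BRM}$ and $\|V-\widehat V\|_\infty\le2B$. Then, with probability at least $1-\delta$,*

$$\mathcal L(\pi_{k+1})\le\inf_{\pi\in\Pi}\mathcal L(\pi)+2\epsilon_\Pi+\gamma^H\sqrt{2|\mathcal A|C}\,\epsilon_{BRM}+2\gamma^HB\sqrt{\frac{2\log(4/\delta)}N}.$$

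*In particular, the BRM version of Eq. 6 holds for $|\mathcal A|\le8$.*

*Proof.* Condition on a critic with the two stated properties. Apply Lemma 1 to $U_i=\widehat Q(x_i,\cdot)-D_i$, which is Eq. 2 with $V$ in place of $\widehat V$ and is therefore bounded by $q$. For all $\pi\in\Pi$,

$$\begin{aligned}\mathcal L(\pi_{k+1})-\mathcal L(\pi)&\overset{(a)}{\le}J_N(\pi)-J_N(\pi_{k+1})+2\epsilon_\Pi\\&\overset{(b)}{\le}\frac1N\sum_iW_i+2\epsilon_\Pi\\&\overset{(c)}{\le}\mathbf EW_1+2\gamma^HB\sqrt{\frac{2\log(4/\delta)}N}+2\epsilon_\Pi.\end{aligned}$$

**(a)** By Eq. 4, the left side is $J(\pi)-J(\pi_{k+1})$. Lemma 1 fails with probability at most $\delta/2$.

**(b)** By Eq. 3, $\pi_{k+1}$ maximizes $J_N(\pi)+\frac1N\sum_iD_i(\pi(x_i))$.

**(c)** An average of $N$ i.i.d. variables in $[0,c]$ exceeds its mean by more than $c\sqrt{\log(4/\delta)/(2N)}$ with probability at most $\delta/4$ (Hoeffding, 1963). Here $c=4\gamma^HB$.

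Lemma 2, with $\tau$ in place of $\sigma$, bounds $\mathbf EW_1$, and the three failure probabilities sum to $\delta$. Since $\Lambda\ge\log(4/\delta)$, the new term is at most $\epsilon_3/6$. The other terms are compared as in Corollary 1. □

### 7.2. Error Propagation

We now derive the weighted-norm bound after $K$ iterations, which is the first part of Theorem 2 in Gabillon et al. (2011). The recursion is the one used there and in Lazaric et al. (2010a); we only shorten its derivation. Let $V^*$ be the optimal value function, $P^*$ the kernel of an optimal policy, and $\eta$ a distribution on $\mathcal X$. Let $\mathcal T^\pi$ and $\mathcal T$ be the Bellman operator of $\pi$ and the optimal Bellman operator.

**Assumption 3.** *There are finite constants $C_{\eta,\rho}(s,t)$ with $\eta(P^*)^s(P^\pi)^t\le C_{\eta,\rho}(s,t)\rho$ for all $\pi\in\Pi$ and $s,t\ge0$. Put $C_{\eta,\rho}=\frac{1-\gamma}2\sum_{s,t\ge0}\gamma^{s+t}C_{\eta,\rho}(s,t)$.*

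**Theorem 3.** *Let Assumption 3 hold, together with the hypotheses of Corollary 1, or those of Theorem 2 with $|\mathcal A|\le8$, at confidence parameter $\delta/K$. Evaluate $\epsilon_0,\dots,\epsilon_4$ at $\delta/K$, and take their suprema over the evaluated policy in $\Pi$. With probability at least $1-\delta$,*

$$\|V^*-V^{\pi_K}\|_{1,\eta}\le\frac2{1-\gamma}\Big[C_{\eta,\rho}\Big(\sup_{\pi\in\Pi}\inf_{\pi'\in\Pi}\mathcal L_\pi(\rho;\pi')+2(\epsilon_0+\dots+\epsilon_4)\Big)+\gamma^KR_{\max}\Big].$$

The level $\delta/K$ is implicit in the original statement, whose proof takes a union bound over iterations.

*Proof.* Write $V_k=V^{\pi_k}$ and $E_k=\sum_{t\ge0}(\gamma P^{\pi_{k+1}})^t$. Let $\ell_k=\mathcal TV_k-\mathcal T^{\pi_{k+1}}V_k\ge0$, so that $\int\ell_k\,d\rho=\mathcal L_{\pi_k}(\rho;\pi_{k+1})$. Since $\mathcal TV_k\ge V_k$, and $E_kg\ge g$ whenever $g\ge0$,

$$V_{k+1}-V_k=E_k(\mathcal T^{\pi_{k+1}}V_k-V_k)\ge\mathcal TV_k-V_k-E_k\ell_k.$$

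Hence $V^*-V_{k+1}\le V^*-\mathcal TV_k+E_k\ell_k\le\gamma P^*(V^*-V_k)+E_k\ell_k$. By induction,

$$0\le V^*-V_K\le2\gamma^Kq+\sum_{s=0}^{K-1}\sum_{t\ge0}\gamma^{s+t}(P^*)^s(P^{\pi_{K-s}})^t\ell_{K-1-s}. \tag{7}$$

By Assumption 3, the $\eta$-integral of the right side is at most $\frac2{1-\gamma}\big[C_{\eta,\rho}\max_{k<K}\int\ell_k\,d\rho+\gamma^KR_{\max}\big]$. Apply Eq. 6 at each iteration, conditionally on the past, and take a union bound. □

For any number of actions, the same proof propagates the general bounds of Theorems 1 and 2.

**Remark 3.** The original Theorem 2 also asserts this bound in supremum norm, with $C_{\eta,\rho}$ replaced by a constant $C_\rho$ such that $p(\cdot|x,a)\le C_\rho\rho$ for all $x,a$. That assertion is false.

Take $\mathcal X=\{y,z\}$, $\mathcal A=\{0,1\}$, $\rho(z)=\theta$ and $p(\cdot|x,a)=\rho$, so that $C=C_\rho=1$. Let $r(z,1)=1$ and let all other rewards be zero. Let $\Pi$ consist of the two policies with $\pi(z)=0$, and let $\mathcal F$ be the constants. Then $V^\pi=0$ and $\mathcal L_\pi(\rho;\pi')=\theta$ for all $\pi,\pi'\in\Pi$. As $n,N\to\infty$, the asserted bound tends to $2(\theta+\gamma^K)/(1-\gamma)$, which can be made arbitrarily small. Yet $V^*(z)-V^{\pi_K}(z)\ge1$.

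What does hold follows from Eq. 7, in which every kernel with $s+t\ge1$ is dominated by $C_\rho\rho$. Pointwise,

$$V^*-V^{\pi_K}\le\ell_{K-1}+\frac{C_\rho}{(1-\gamma)^2}\max_{k<K}\mathcal L_{\pi_k}(\rho;\pi_{k+1})+2\gamma^Kq.$$

## References

Farahmand, A.-M., Precup, D., Barreto, A., and Ghavamzadeh, M. Classification-based approximate policy iteration: Experiments and extended discussions. arXiv:1407.0449, 2014.

Fern, A., Yoon, S., and Givan, R. Approximate policy iteration with a policy language bias. In *Proceedings of NIPS 16*, 2004.

Gabillon, V., Lazaric, A., Ghavamzadeh, M., and Scherrer, B. Classification-based policy iteration with a critic. In *Proceedings of ICML*, 2011. Numbering refers to the version with appendix.

Hoeffding, W. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

Kearns, M., Mansour, Y., and Ng, A. Approximate planning in large POMDPs via reusable trajectories. In *Proceedings of NIPS 12*, pp. 1001–1007, 1999.

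Lagoudakis, M. and Parr, R. Reinforcement learning as classification: Leveraging modern classifiers. In *Proceedings of ICML*, pp. 424–431, 2003.

Lazaric, A., Ghavamzadeh, M., and Munos, R. Analysis of a classification-based policy iteration algorithm. In *Proceedings of ICML*, pp. 607–614, 2010a.

Lazaric, A., Ghavamzadeh, M., and Munos, R. Finite-sample analysis of least-squares policy iteration. Technical Report inria-00528596, INRIA, 2010b. Journal version in *JMLR*, 13:3041–3074, 2012.

Lazaric, A., Ghavamzadeh, M., and Munos, R. Analysis of classification-based policy iteration algorithms. *JMLR*, 17:1–30, 2016.

Maillard, O., Munos, R., Lazaric, A., and Ghavamzadeh, M. Finite-sample analysis of Bellman residual minimization. In *Proceedings of ACML*, pp. 299–314, 2010.

Massart, P. Some applications of concentration inequalities to statistics. *Annales de la Faculté des Sciences de Toulouse*, 9:245–303, 2000.

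Natarajan, B. On learning sets and functions. *Machine Learning*, 4:67–97, 1989.

Sauer, N. On the density of families of sets. *Journal of Combinatorial Theory, Series A*, 13:145–147, 1972.

Scherrer, B., Ghavamzadeh, M., Gabillon, V., and Geist, M. Approximate modified policy iteration. In *Proceedings of ICML*, 2012. arXiv:1205.3054.

Vapnik, V. and Chervonenkis, A. On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and its Applications*, 16:264–280, 1971.
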